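# Optimal multilevel STIRAP at long durations using a mapping to optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order as the duration $T\to\infty$, the smallest error of state transfer in a finite quantum system whose stable levels communicate only through lossy ones. We assume that each transition is driven independently, that the intensities obey linear bounds, and that any two stable levels are joined by a sequence of $\Lambda$ links. The linkage pattern is otherwise arbitrary. Over all pulse shapes, phases and detunings, the minimal error is $W^2/T+o(1/T)$, where $W$ is a transport distance between the initial and final populations. It is reached by following dark states along a geodesic. Under a bound on the total intensity, and for transfer between two levels, $W$ is $\pi$ times a shortest-path length, so consecutive three-level STIRAP steps are asymptotically optimal. With a separate bound for each link of a uniform chain, a binomial dark state does better, by a factor tending to $\pi^2/2$ for long chains. For both types of bound, every asymptotically optimal protocol must become dark in an integrated sense. We also obtain the leading error when the stable levels decay slowly and the duration is free.

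## I. Introduction

In stimulated Raman adiabatic passage (STIRAP), population moves between two stable levels while the decaying level that links them stays almost empty [1]. The Stokes field precedes the pump field, and the system follows a dark superposition of the stable levels. The same mechanism operates in tripods, chains and larger linkage patterns. With bounded fields and finite duration some population is always lost. One would like to know how much, and whether another mechanism could lose less.

Optimal control has given mixed answers for three levels. Standard counterintuitive pulses do not maximize the target population [2], and without decay the fastest transfer uses the opposite order [3]. The counterintuitive order appears when the intermediate population is penalized [4]. Problems that include decay were solved for an unbounded pump [5] and for very strong decay [6], and treated numerically in general [7]. Evangelakos, Paspalakis and Stefanatos [8] imposed a monotone mixing angle and approximated the system by a damped spring. For decay rate $\Gamma$ and total Rabi frequency $\Omega_0$, the costs of their polynomial pulses approach $\pi^2\Gamma/(\Omega_0^2T)$, which they offer as a reference value.

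Wang, Yan and Chesi [9] had obtained the same value by adiabatic perturbation theory, and Luo et al. [10] developed a least action principle for quasi-adiabatic protocols. A related length law holds for scheduling a given adiabatic path under dephasing [11]. Such arguments compare slowly varying protocols with each other, so they cannot establish global optimality. For instance, a Raman pulse with detuning of order $T$ is not dark, yet it also loses only a fraction of order $1/T$.

For general linkage patterns, the closest result is that of Yuan, Koch, Salamon and Tannor [5]. With independently driven transitions, the loss can be made to vanish as $T\to\infty$ exactly when the levels are joined by a path that avoids two consecutive lossy levels. This criterion gives neither the minimal loss nor the best protocol. Recent work on multistate chains improves pulses by eigenvalue shaping [12] or numerical optimization [13].

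Here we find the leading term of the minimal error over all controls, for the class of linkage patterns and intensity bounds specified in Sec. II. The answer is a dynamical transport problem of Benamou–Brenier type [14]. In one important case it is a discrete Wasserstein distance from the family introduced by Maas [15]. The result thus parallels the relation between optimal transport and minimal dissipation in stochastic thermodynamics [16]. Two ingredients have precedents: the reduction to real resonant fields [17] and the use of populations as variables in dissipative control [18].

Section II states the control problem. Section III maps it to the transport problem and proves the main theorem. Section IV solves the transport problem in two settings, Sec. V returns to three levels, and Sec. VI concludes. Two auxiliary constructions are given in the Appendix.

## II. The multilevel optimal control problem

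The levels form a finite set $G\cup E$. The *lossy* levels $e\in E$ decay out of the system at fixed rates $\Gamma_e>0$. The *stable* levels $g\in G$ have rates $\Gamma_g$ that are zero, or small in a sense given below. The amplitudes obey

$$
i\dot c=\Big[\tfrac12\Omega(t)+\Delta(t)-\tfrac i2\Gamma\Big]c,\qquad \Gamma=\operatorname{diag}(\Gamma_k). \tag{1}
$$

The detuning matrix $\Delta(t)$ is real, diagonal and integrable, with no bound. The matrix $\Omega(t)$ of Rabi frequencies is Hermitian and measurable. Its entries on a given set of transitions $\{k,l\}$ are independent complex controls, and its other entries vanish. We assume throughout:

* **(A1)** No transition joins two stable levels.
* **(A2)** Any two stable levels are joined by a *route*, meaning a path that alternates between $G$ and $E$.

Transitions between lossy levels are allowed. Given (A1), condition (A2) is the controllability criterion of Ref. [5].

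The intensities are limited by finitely many budgets $b$,

$$
\|\Omega(t)\|^2:=\max_b\sum_{\{k,l\}}w^b_{kl}\,|\Omega_{kl}(t)|^2\le1 . \tag{2}
$$

The weights are nonnegative, and each transition has positive weight in some budget. Hence $\|\cdot\|$ is a norm, nondecreasing in each $|\Omega_{kl}|$. Individual amplitude bounds are of this form. So are the two natural extensions of the constraint of Ref. [8], for which we also define a length $\ell_e$ for each lossy level:

$$
\text{common budget:}\quad \sum_{\{k,l\}}|\Omega_{kl}|^2\le\Omega_0^2,\qquad \ell_e=\sqrt{\Gamma_e}/\Omega_0; \tag{3}
$$

$$
\text{separate budgets:}\quad \sum_l|\Omega_{el}|^2\le\Omega_e^2\ \ (e\in E),\qquad \ell_e=\sqrt{\Gamma_e}/\Omega_e. \tag{4}
$$

The initial state $c(0)=\psi_0$ and the target $\psi_1$ are unit vectors supported on $G$, with population vectors $p^0$ and $p^1$. A protocol of duration $T$ has efficiency $\eta_T=|\langle\psi_1,c(T)\rangle|^2$. We denote its supremum over all admissible controls by $\eta^*(T)$.

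From Eq. (1), the populations satisfy

$$
\frac{d}{dt}|c_k|^2=\sum_l\operatorname{Im}(\bar c_k\Omega_{kl}c_l)-\Gamma_k|c_k|^2 . \tag{5}
$$

Summing over $k$ gives

$$
\sum_k\Gamma_k\int_0^T|c_k|^2dt=1-|c(T)|^2\le1-\eta_T . \tag{6}
$$

To construct pulses we will take $\Delta=0$, leave the transitions inside $E$ undriven, and set $\Omega_{eg}=iu_{eg}$ with $u$ real. For $\Gamma_g=0$ the dynamics is then

$$
\dot c_g=-\tfrac12\sum_eu_{eg}c_e,\qquad \dot c_e=\tfrac12\sum_gu_{eg}c_g-\tfrac12\Gamma_ec_e . \tag{7}
$$

Below, $C$ denotes constants depending only on the linkage pattern, the weights and the rates $\Gamma_e$.

## III. Mapping to a transport problem and analysis of the minimal error

### A. Dark paths

Consider any protocol. Write $c_k=|c_k|e^{i\phi_k}$, with $\phi_k=0$ where $c_k=0$. As functions of $s=t/T\in[0,1]$, define

$$
p^T_g=|c_g|^2,\qquad y^T_e=T|c_e|,\qquad \zeta^T_{eg}=y_e^T\,\Omega_{eg}e^{i(\phi_g-\phi_e)},\qquad z^T_{eg}=\operatorname{Im}\zeta^T_{eg}.
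$$

With a prime for $d/ds$, Eq. (5) becomes

$$
(p_g^T)'=-\sqrt{p^T_g}\sum_ez^T_{eg}-T\Gamma_gp^T_g, \tag{8}
$$

$$
\sum_gz^T_{eg}\sqrt{p^T_g}=\frac{[(y_e^T)^2]'}{T^2}+R_e,\qquad |R_e|\le\frac CT\sum_{e'}(y^T_{e'})^2 . \tag{9}
$$

Here $R_e$ contains the decay of $e$ and its exchange with other lossy levels. These relations are exact, however fast the controls vary.

Dropping the terms that should be small suggests a definition. A *dark path* is an absolutely continuous probability vector $p(s)$ on $G$, together with real functions $z_{eg}\in L^2(0,1)$ on the transitions, such that

$$
p_g'=-\sqrt{p_g}\sum_ez_{eg},\qquad \sum_gz_{eg}\sqrt{p_g}=0 . \tag{10}
$$

The quantity $J_{eg}=z_{eg}\sqrt{p_g}$ is the current from $g$ into $e$. The second equation says that the state $\sqrt p$ is dark for fields proportional to $z_e=(z_{eg})_g$.

A given $z$ can be produced by different combinations of fields and excited amplitudes. The cheapest combination has loss rate

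$$
N(z)^2=\min\Big\{\sum_e\Gamma_ey_e^2:\ z_{eg}=y_eu_{eg},\ y_e\ge0,\ \|u\|\le1\Big\}. \tag{11}
$$

In terms of $q_e=y_e^2$, the constraints read $\sum w^b_{eg}z_{eg}^2/q_e\le1$. They are jointly convex in $(z,q)$, and this is where we use that the budgets are linear in the intensities. Thus $N^2$ is convex. It is also finite, even, homogeneous of degree two, and positive for $z\ne0$. So $N$ is a norm, and it is nondecreasing in each $|z_{eg}|$. With $|z_e|$ the Euclidean norm,

$$
N=\sum_e\ell_e|z_e|\ \ \text{ for (3)},\qquad N^2=\sum_e\ell_e^2|z_e|^2\ \ \text{ for (4)}. \tag{12}
$$

The first formula follows from the Cauchy–Schwarz inequality, with equality for $|u_e|^2\propto\ell_e|z_e|$. The second follows from $y_e\ge|z_e|/\Omega_e$.

For a vector $\gamma\ge0$ on $G$, define

$$
A_\gamma=\inf\int_0^1\big[N(z)^2+\gamma\cdot p\big]ds,\qquad W(p^0,p^1)=\sqrt{A_0}, \tag{13}
$$

where the infimum is over dark paths from $p^0$ to $p^1$. We call the integral the *action* of the path.

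The quantity $W$ is also the infimum of the *length* $L=\int N(z)ds$. Indeed $\int N^2ds\ge L^2$, while a change of parameter with derivative $(N+\delta)/(L+\delta)$ makes $\int N^2ds$ at most $L(L+\delta)$.

The simplest dark path is a STIRAP step across one link $g,e,h$, with the other populations fixed:

$$
(\sqrt{p_g},\sqrt{p_h})=\rho(\cos\theta,\sin\theta),\qquad (z_{eg},z_{eh})=2\rho\theta'(\sin\theta,-\cos\theta). \tag{14}
$$

By (A2), finitely many such steps connect any two population vectors, so $W$ is finite. Dark paths can be reversed and concatenated, and $|p'|\le CN(z)$. Hence $W$ is a distance.

**Theorem 1.** *Assume (A1), (A2) and any constraint of the form (2). Let $T\to\infty$ with $T^2\Gamma_g\to\gamma_g\in[0,\infty)$ for $g\in G$. Then $T[1-\eta^*(T)]\to A_\gamma$. In particular, if the stable levels do not decay,*

$$
1-\eta^*(T)=\frac{W(p^0,p^1)^2}{T}+o\Big(\frac1T\Big). \tag{15}
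$$

*Moreover:*

*(a) Every sequence of protocols with $T(1-\eta_T)\to A<\infty$ has a subsequence along which $p^T\to p$ uniformly and $z^T\to z$ weakly in $L^2$. The limit is a dark path from $p^0$ to $p^1$ with action at most $A$.*

*(b) For every dark path from $p^0$ to $p^1$ there are piecewise smooth protocols such that $p^T\to p$ uniformly and $\limsup T(1-\eta_T)$ is at most its action.*

Part (b) gives $\limsup T[1-\eta^*(T)]\le A_\gamma$. Part (a), applied to protocols within $T^{-2}$ of the supremum, gives the matching lower bound and shows that the infimum in Eq. (13) is attained. It remains to prove (a) and (b).

### B. No protocol does better than a dark path

Let $|\zeta^T|$ denote the array of moduli $|\zeta^T_{eg}|=y^T_e|\Omega_{eg}|$. From Eqs. (11) and (6),

$$
N(z^T)^2\le N(|\zeta^T|)^2\le\sum_e\Gamma_e(y^T_e)^2, \tag{16}
$$

$$
\int_0^1\Big[\sum_e\Gamma_e(y_e^T)^2+\sum_gT^2\Gamma_gp^T_g\Big]ds\le T(1-\eta_T). \tag{17}
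$$

Under the hypothesis of (a), $y^T$ and $z^T$ are therefore bounded in $L^2$. By Eq. (8), so is $(p^T)'$. Along a subsequence, $p^T\to p$ uniformly and $z^T\to z$ weakly. The products $z^T_{eg}\sqrt{p_g^T}$ then converge weakly to $z_{eg}\sqrt{p_g}$.

Since $T\Gamma_g\to0$, Eq. (8) yields the first equation in (10). Since $(y_e^T)^2$ is bounded in $L^1$, the right side of Eq. (9) tends to zero as a distribution on $(0,1)$. This yields the second equation.

Clearly $p(0)=p^0$, and Eq. (10) conserves $\sum_gp_g$. From $\eta_T\to1$ and $|c(T)|\le1$ we get $p(1)=p^1$. Finally, $\int N(z)^2ds$ is convex and continuous on $L^2$, hence weakly lower semicontinuous. Equations (16) and (17) now bound the action by $A$, which proves (a). ∎

### C. Pulses obtained by reverse engineering

We prescribe the lossy amplitudes and solve for the fields. This requires division by the stable amplitudes, which may vanish. The following lemmas, proved in the Appendix, remove that difficulty.

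**Lemma 1.** *Let $(p,z)$ be a dark path and $\epsilon>0$. There is a smooth dark path $(\tilde p,\tilde z)$ with $\tilde p_g>0$ and $|\tilde p-p|_1\le\epsilon$ on $[0,1]$, which factors as $\tilde z_{eg}=y_eu_{eg}$ with smooth $y,u$ satisfying*

$$
\max_s\|u\|<1,\qquad \sum_gu_{eg}\sqrt{\tilde p_g}=0,\qquad \int_0^1\sum_e\Gamma_ey_e^2\,ds\le\int_0^1N(z)^2ds+\epsilon .
$$

*Each $y_e$ vanishes near $s=0$ and $s=1$, and vanishes identically if $e$ has no stable neighbor.*

**Lemma 2.** *Let $a,b$ be nonnegative unit vectors on $G$ with $\sum_g|a_g^2-b_g^2|\le\epsilon$. For every $\tau\ge C$, admissible piecewise smooth pulses of duration $\tau$ steer system (7) from $a$ to a vector $\tilde b$ supported on $G$, with*

$$
|\tilde b-b|\le C/\tau,\qquad 1-|\tilde b|^2\le C(\epsilon+\tau^{-2})/\tau .
$$

*The populations stay within $C(\epsilon+1/\tau)$ of their initial values.*

*Proof of (b).* We may assume $\psi_0=\sqrt{p^0}$ and $\psi_1=\sqrt{p^1}$. Indeed, multiplying each $c_k$ by a phase factor whose phase is affine in $t$ adds constant detunings and leaves every $|\Omega_{kl}|$ unchanged.

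First let $\Gamma_g=0$. Fix $0<\delta<1/4$ and apply Lemma 1 with $\epsilon=\delta^2$. The constants in $O(\cdot)$ may depend on $\delta$. The protocol has three stages.

The first stage lasts $\delta T$. By Lemma 2 it leaves the lossy levels empty and produces $c_g=\sqrt{\tilde p_g(0)}+O(1/T)$.

The second stage lasts $\tau=(1-2\delta)T$. Measure $t$ from its start, and evaluate $y,u,\tilde p$ at $t/\tau$. For each lossy level that has a stable neighbor, choose one such neighbor $g(e)$. Prescribe the lossy amplitudes and the fields as

$$
c_e=\frac{y_e}{\tau},\qquad \hat u_{eg}=\frac{u_{eg}\sqrt{\tilde p_g}+\mathbf 1_{g=g(e)}\,(2\dot c_e+\Gamma_ec_e)}{c_g}. \tag{18}
$$

With the fields $\hat u$, the second equation in (7) holds identically. The first becomes

$$
\frac{d}{dt}c_g^2=\frac{\tilde p_g'}{\tau}-\sum_{e:\,g(e)=g}(2\dot c_e+\Gamma_ec_e)c_e .
$$

The right side is a known function of time, and the sum is $O(T^{-2})$. Integration gives $c_g^2=\tilde p_g+O(1/T)$, which is positive for large $T$. Hence $\hat u=u+O(1/T)$ is well defined and admissible. This stage ends with the lossy levels empty and loses exactly $\tau^{-1}\int\sum_e\Gamma_ey_e^2\,ds$.

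The third stage lasts $\delta T$. For large $T$, the populations of the normalized state are within $2\epsilon$ of $p^1$. Lemma 2 and linearity give $c(T)=\psi_1+O(1/T)$.

The component of $c(T)$ orthogonal to $\psi_1$ contributes only $O(T^{-2})$ to the error. Adding the three losses,

$$
\limsup_{T\to\infty}T(1-\eta_T)\le\frac{\int N(z)^2ds+\delta^2}{1-2\delta}+C\delta .
$$

Letting $\delta\to0$ sufficiently slowly with $T$ gives $\limsup T(1-\eta_T)\le\int N(z)^2ds$, and $p^T\to p$ uniformly.

Now apply the same pulses with the additional decay $\Gamma_G=\operatorname{diag}(\Gamma_g)$, and call the solution $\hat c$. The propagator $U$ of system (7) is a contraction. Duhamel's formula gives $|\hat c-c|=O(1/T)$ and

$$
\langle\psi_1,\hat c(T)\rangle=\langle\psi_1,c(T)\rangle-\tfrac12\int_0^T\langle\lambda,\Gamma_G\hat c\rangle\,dt,\qquad\lambda(t)=U(T,t)^\dagger\psi_1 .
$$

We have $|\lambda|\le1$, $|c|\le1$ and $\langle\lambda,c\rangle=\langle\psi_1,c(T)\rangle=1-O(1/T)$. Therefore $|\lambda-c|=O(T^{-1/2})$. The efficiency thus drops by

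$$
\int_0^T\sum_g\Gamma_gc_g^2\,dt+o(1/T)=\frac1T\int_0^1\gamma\cdot p\,ds+o(1/T).
$$

This proves (b) and completes the proof of Theorem 1. ∎

### D. Optimal protocols must be dark

Call a sequence of protocols *asymptotically optimal* if $T(1-\eta_T)\to A_\gamma$. Theorem 1 constrains its populations, but leaves open whether rapidly oscillating, bright fields could produce them. For the budgets (3) and (4) they cannot.

**Theorem 2.** *In the setting of Theorem 1, with budget (3) or (4), every asymptotically optimal sequence satisfies*

$$
\int_0^T|c_e|\,\Big|\sum_g\Omega_{eg}c_g\Big|\,dt\to0\qquad\text{for all }e\in E. \tag{19}
$$

*With budget (4), along any subsequence as in Theorem 1(a), $|\Omega_{eg}(sT)|\to\Omega_e|z_{eg}|/|z_e|$ in measure on the set where $z_e\ne0$.*

Each term of the sum in Eq. (19), taken alone, would contribute at least the population carried by its transition. Equation (19) therefore expresses the destructive interference that defines a dark state.

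*Proof.* It suffices to argue along subsequences as in (a). The limit path has action at least $A_\gamma$. By Eq. (17) and lower semicontinuity, the integrals of all three members of Eq. (16) then tend to $\int N(z)^2ds$.

By Eq. (12), $N$ is a convex and strictly increasing function $\Phi$ of the numbers $|z_e|$. Pass to a further subsequence along which the Euclidean norms $|\zeta^T_e|$ converge weakly to functions $r_e$. Then $r_e\ge|z_e|$, while lower semicontinuity gives $\int\Phi(r)^2ds\le\int N(z)^2ds$. Hence $r_e=|z_e|$.

Put $n_e=z_e/|z_e|$, with $n_e=0$ where $z_e=0$. The nonnegative function $|\zeta^T_e|-z^T_e\cdot n_e$ has integral tending to zero, and

$$
\big|\zeta^T_e-i(z_e^T\cdot n_e)n_e\big|^2=|\zeta_e^T|^2-(z_e^T\cdot n_e)^2\le2|\zeta^T_e|\,\big(|\zeta^T_e|-z^T_e\cdot n_e\big).
$$

By Cauchy–Schwarz, the vector on the left tends to zero in $L^1$. Since $n_e\cdot\sqrt p=0$ and $p^T\to p$ uniformly, we obtain $\int_0^1|\zeta_e^T\cdot\sqrt{p^T}|\,ds\to0$. This is Eq. (19).

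For budget (4), $\int N^2ds$ is the square of a Hilbert norm. The convergence of the three integrals therefore gives $\zeta^T\to iz$ in $L^2$ and $\Gamma_e(y_e^T)^2-\ell_e^2|\zeta^T_e|^2\to0$ in $L^1$. So $y^T_e\to|z_e|/\Omega_e$ in measure. The last claim follows from $|\Omega_{eg}|=|\zeta^T_{eg}|/y_e^T$. ∎

### E. Free duration

When all levels decay, the optimal duration is finite and the error has a floor.

**Corollary.** *Assume (A1), (A2) and (2). Let $p^0\ne p^1$ and $\Gamma_g=\varepsilon^2\gamma_g$, with all $\gamma_g>0$. As $\varepsilon\to0$,*

$$
1-\sup_T\eta^*(T)=2\varepsilon\inf\int_0^1\sqrt{\gamma\cdot p}\;N(z)\,ds+o(\varepsilon), \tag{20}
$$

*where the infimum is over dark paths from $p^0$ to $p^1$. If all $\Gamma_g$ are equal, the leading term is $2W\sqrt{\Gamma_g}$.*

*Proof.* For $T=\tau/\varepsilon$ with $\tau$ fixed, Theorem 1 gives $(1-\eta^*)/\varepsilon\to A_{\tau^2\gamma}/\tau$.

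Conversely, consider protocols with error $O(\varepsilon)$. For small $\varepsilon$ we have $\eta_T\le\exp(-\varepsilon^2T\min_g\gamma_g)$, so $\varepsilon T$ is bounded above. Equations (8), (16) and (17) give

$$
|p^T(1)-p^0|_1\le C\sqrt{T(1-\eta_T)}+1-\eta_T .
$$

Since $p^T(1)\to p^1\ne p^0$, the product $\varepsilon T$ is also bounded away from zero. Along a subsequence $\varepsilon T\to\tau\in(0,\infty)$, and Theorem 1(a) applies. The minimal error divided by $\varepsilon$ therefore tends to

$$
\inf_{\tau>0}\ \inf\int_0^1\big[N(z)^2/\tau+\tau\,\gamma\cdot p\big]ds .
$$

The integrand is at least $2\sqrt{\gamma\cdot p}\,N$. This bound is approached as $\delta\to0$ by a change of parameter with derivative $(N+\delta)/(\tau\sqrt{\gamma\cdot p})$, with $\tau$ fixed by normalization. ∎

## IV. Solutions to the transport problem

In this section $\Gamma_g=0$, and the transfer is from one stable level $i$ to another, $f$. The length of a route is the sum of $\ell_e$ over its lossy levels. Let $d_g$ be the length of a shortest route from $i$ to $g$, and put $D=d_f$.

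### A. A common budget

One might hope to gain by overlapping successive steps, or by splitting the population among parallel routes. With a common budget, neither helps at leading order.

**Theorem 3.** *For every linkage pattern satisfying (A1) and (A2), with budget (3), $W=\pi D$. That is,*

$$
1-\eta^*(T)=\frac{\pi^2}{\Omega_0^2T}\Big(\min_{\text{routes }i\to f}\ \sum_{e}\sqrt{\Gamma_e}\Big)^2+o\Big(\frac1T\Big). \tag{21}
$$

*A minimizing path consists of complete STIRAP steps along a shortest route, each with a linear mixing angle and a duration proportional to $\sqrt{\Gamma_e}$.*

*Proof.* By Eqs. (12) and (14), a complete step through $e$ has length $\pi\ell_e$. The stated path has constant $N$ and length $\pi D$.

For the lower bound, take any dark path and any $0<r<D$. The population $X=\sum_{d_g>r}p_g$ goes from $0$ to $1$. Let $E_r$ be the set of lossy levels having one stable neighbor with $d_g\le r$ and another with $d_g>r$. By the darkness condition in Eq. (10), only these levels contribute to $X'$, and

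$$
X'=-\sum_{e\in E_r}\sum_gz_{eg}\sqrt{p_g}\,\big(\mathbf 1_{d_g>r}-X\big).
$$

Since $\sum_gp_g(\mathbf 1_{d_g>r}-X)^2=X(1-X)$, Cauchy–Schwarz gives

$$
|X'|\le\sqrt{X(1-X)}\sum_{e\in E_r}|z_e| . \tag{22}
$$

Using $\int_0^1dX/\sqrt{X(1-X)}=\pi$, we obtain $\pi\le\int_0^1\sum_{e\in E_r}|z_e|\,ds$.

The values of $d_g$ at two neighbors of $e$ differ by at most $\ell_e$. So $e$ belongs to $E_r$ only for $r$ in an interval of length at most $\ell_e$. Integration over $r\in(0,D)$ gives $\pi D\le\int_0^1N(z)\,ds$. ∎

### B. Separate budgets and binomial dark states

With budget (4), and with $z_{eg}=0$ wherever $p_g=0$, the cost in terms of the currents is

$$
N^2=\sum_{e,g}\ell_e^2\,J_{eg}^2/p_g .
$$

This is jointly convex in $(p,J)$, while Eq. (10) is linear in these variables. Computing $W$ is thus a convex problem. If each lossy level has two stable neighbors, $W$ is, up to normalization, the distance of Ref. [15] built from the harmonic mean.

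Overlapping the steps now pays. Consider the chain with stable levels $0,\dots,n$ and one lossy level $e_k$ between $k$ and $k+1$, with all $\ell_e=\ell$. Let $W_n$ be the distance between its ends.

**Theorem 4.** *For the uniform chain with budget (4), and every $n\ge1$,*

$$
n+\tfrac12\ln n\ \le\ \frac{W_n}{\sqrt2\,\ell}\ \le\ n+\tfrac12\ln n+2.1 . \tag{23}
$$

*The upper bound holds for the length of the binomial path $p_k=\binom nkx^k(1-x)^{n-k}$, $0\le x\le1$.*

*Proof.* Set $\ell=1$. Put $a_k=z_{e_k,k}$ and $b_k=-z_{e_{k-1},k}$, with $a_n=b_0=0$. Then $N^2=|a|^2+|b|^2$, and the current from $k$ to $k+1$ is $J_k=a_k\sqrt{p_k}=b_{k+1}\sqrt{p_{k+1}}$. The mean $m$ and variance $\sigma^2$ of $p$ satisfy

$$
m'=\sum_kJ_k,\qquad(\sigma^2)'=\sum_k(2k+1-2m)J_k .
$$

Where $\sigma>0$, the vectors $(\sqrt{p_k})_k$ and $((k-m)\sqrt{p_k}/\sigma)_k$ are orthonormal. The components of $a$ along them are $m'$ and $\sigma'-m'/(2\sigma)$. Those of $b$ are $m'$ and $\sigma'+m'/(2\sigma)$. Bessel's inequality gives

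$$
\frac{N^2}{2}\ge\Big(1+\frac1{4\sigma^2}\Big)m'^2+\sigma'^2 . \tag{24}
$$

A narrow packet is thus costly to move, while widening it has a cost of its own.

Let $\xi=2\sigma$, and let $\xi_*>0$ be its maximum along the path. By Eq. (24) and Cauchy–Schwarz,

$$
\frac N{\sqrt2}\ge\sqrt{1+\xi_*^{-2}}\;|m'|+\frac12\sqrt{\frac{1-\xi^2/\xi_*^2}{1+\xi^2}}\;|\xi'|
$$

wherever $\sigma>0$. On the set where $\sigma=0$, the mean is an integer, so $m'=0$ almost everywhere there. The mean goes from $0$ to $n$, and $\xi$ goes from $0$ to $\xi_*$ and back. The length $L$ therefore satisfies

$$
\frac L{\sqrt2}\ge n\sqrt{1+\xi_*^{-2}}+\int_0^{\xi_*}\frac{1-\xi^2/\xi_*^2}{\sqrt{1+\xi^2}}\,d\xi\ge n\sqrt{1+\xi_*^{-2}}+\operatorname{arsinh}\xi_*-\frac12 .
$$

Put $Y=1+\xi_*^2$. Then $\sqrt{1+\xi_*^{-2}}\ge1+1/(2Y)$ and $\operatorname{arsinh}\xi_*\ge\frac12\ln Y$, so

$$
\frac L{\sqrt2}\ge n+\frac12\Big(\frac nY+\ln Y-1\Big)\ge n+\frac12\ln n .
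$$

For the upper bound, the binomial path solves Eq. (10) with

$$
a_k=x'\,\frac{n-k}{1-x}\sqrt{p_k},\qquad b_k=x'\,\frac kx\sqrt{p_k}.
$$

Both vectors lie in the span of the orthonormal pair, so Eq. (24) is an equality. Substituting $m=nx$, $\sigma^2=nx(1-x)$ and $x=\sin^2(\varphi/2)$ gives

$$
\frac L{\sqrt2}=\int_0^1\sqrt{n(n-1)+\frac n{2x(1-x)}}\,dx=\int_0^{\pi/2}\sqrt{n(n-1)\sin^2\varphi+2n}\;d\varphi . \tag{25}
$$

The last integrand is at most $n\sin\varphi+\min(\sqrt{2n},1/\sin\varphi)$. Splitting the integral at $\varphi=1/\sqrt{2n}$ gives

$$
L/\sqrt2\le n+1+\ln\big(2\sqrt{2n}\big)<n+\tfrac12\ln n+2.1. \qquad ∎
$$

Binomial interpolation is familiar in discrete optimal transport [19], and here it supplies explicit pulse shapes. Apart from the corrections of Sec. III C, each link uses its full budget, with pump-to-Stokes ratio and schedule

$$
\tan\theta_k=\sqrt{\frac{(n-k)\,x}{(k+1)(1-x)}},\qquad \dot x\propto\Big[n-1+\frac1{2x(1-x)}\Big]^{-1/2}.
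$$

Consecutive STIRAP steps have action $\pi^2n^2\ell^2$, whereas $W_n^2\sim2n^2\ell^2$. Taking $T\to\infty$ and then $n\to\infty$, the optimal protocol loses less by the factor $\pi^2/2\approx4.9$. Already for five levels ($n=2$), Eq. (25) gives the action $24.6\,\ell^2$, against $39.5\,\ell^2$ for two consecutive steps.

## V. Application to the three-level system

For the $\Lambda$ system with $|\Omega_p|^2+|\Omega_s|^2\le\Omega_0^2$ and nondecaying end levels, the budgets (3) and (4) coincide. Theorem 3 gives

$$
1-\eta^*(T)=\frac{\pi^2\Gamma}{\Omega_0^2T}+o\Big(\frac1T\Big).
$$

The reference value of Ref. [8] is therefore the asymptotic optimum of the original quantum system, even when nonmonotone mixing angles, phase modulation and arbitrary detunings are allowed.

The minimizing path is unique. Write $p=(\cos^2\theta,\sin^2\theta)$ with $0\le\theta\le\pi/2$. Equation (22) shows that $\theta$ is absolutely continuous and that $N\ge2\ell|\theta'|$. The action $\pi^2\ell^2$ then forces $\theta=\pi s/2$, and $z$ is given by Eq. (14). By Theorem 2 and the boundedness of the fields, every asymptotically optimal sequence satisfies

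$$
|\Omega_p(sT)|\to\Omega_0\sin\frac{\pi s}2,\qquad|\Omega_s(sT)|\to\Omega_0\cos\frac{\pi s}2\qquad\text{in }L^2(0,1).
$$

At long durations, the counterintuitive order thus follows from maximizing the target population alone.

Two perturbative formulas of Ref. [9] also become statements about all controls. For individual bounds $|\Omega_p|\le\Omega_1$ and $|\Omega_s|\le\Omega_2$, Eqs. (11) and (14) give

$$
W=2\sqrt\Gamma\int_0^{\pi/2}\max\Big(\frac{\sin\theta}{\Omega_1},\frac{\cos\theta}{\Omega_2}\Big)d\theta=2\sqrt{\Gamma\,(\Omega_1^{-2}+\Omega_2^{-2})}.
$$

For the common budget, with both end levels decaying at a rate $\kappa\to0$, Eq. (20) gives the minimal error $2\pi\sqrt{\Gamma\kappa}/\Omega_0+o(\sqrt\kappa)$ over all durations.

## VI. Conclusion

For independently driven systems satisfying (A1) and (A2), under linear intensity bounds, we showed that the minimal transfer error at long durations is a squared transport distance divided by the duration. Dark-state following attains this limit, and the way the intensity is shared decides which dark path is best. For transfer between two levels, a common budget makes one STIRAP step at a time along a shortest route optimal. Separate budgets on a uniform chain favor a spreading packet.

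The lower bound also holds when one laser drives several transitions, because this only restricts the controls, but it need not be attained in that case. We have not estimated the remainder in Eq. (15), determined exact optima at finite $T$, or addressed robustness.

## Appendix: Proofs of the lemmas

*Proof of Lemma 1.* Let $\kappa>0$ be small. Compress the path into $[\kappa,1-\kappa]$ and keep it at rest outside this interval. This changes $p$, uniformly, and $\int N^2ds$ by amounts that vanish with $\kappa$.

Equation (10) is linear in $(p,J)$. Replace this pair by $\big((1-\kappa)p+\kappa/|G|,\ (1-\kappa)J\big)$ and set $z=J/\sqrt p$. No $|z_{eg}|$ increases, so $N$ does not increase.

Next, convolve $(p,J)$ with a smooth probability kernel of small width. As the width shrinks, $p$ converges uniformly and $J$ converges in $L^2$. Since $p_g\ge\kappa/|G|$, the function $z$ also converges in $L^2$. We obtain a smooth positive dark path $(\tilde p,\tilde z)$, with $\tilde z$ compactly supported in $(0,1)$. For small $\kappa$ and width, $|\tilde p-p|_1\le\epsilon$ and $\int N(\tilde z)^2ds\le\int N(z)^2ds+\epsilon/2$.

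At each $s$, slightly increasing all components of a minimizer in Eq. (11) gives a positive vector $q$ with

$$
\max_b\sum w^b_{eg}\tilde z_{eg}^2/q_e<1,\qquad\sum_e\Gamma_eq_e<N(\tilde z)^2+\epsilon/2 .
$$

The same $q$ works in a neighborhood of $s$, and both conditions are convex in $q$. A partition of unity yields a smooth positive $q(s)$ satisfying them on $[0,1]$.

Let $0\le\chi\le1$ be smooth, equal to one on the support of $\tilde z$ and to zero near the endpoints. Set $u_{eg}=\tilde z_{eg}/\sqrt{q_e}$ and $y_e=\chi\sqrt{q_e}$, except that $y_e=0$ if $e$ has no stable neighbor. These functions have all the required properties. ∎

*Proof of Lemma 2.* The populations $a_g^2$ can be changed into $b_g^2$ by moving at most $|G|$ parcels, of total mass at most $\epsilon$, from levels in surplus to levels in deficit. Move them one at a time along routes. This takes at most $|G|^2$ steps, each across one link $g,e,h$.

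Ideally, a step rotates $(c_g,c_h)$ by an angle $\vartheta\le\pi/2$ within the positive quadrant. Each coordinate changes monotonically, by at most $\sqrt\epsilon$. The radius $\rho_{\rm id}$ of the ideal rotation therefore obeys $\rho_{\rm id}\vartheta\le2\sqrt\epsilon$.

To perform this rotation on the actual state, drive only the two transitions of the link and write

$$
(c_g,c_h,c_e)=\rho\,(\cos\varphi,\sin\varphi,v),
$$

$$
u_{eg}=\alpha\cos\varphi+\beta\sin\varphi,\qquad u_{eh}=\alpha\sin\varphi-\beta\cos\varphi .
$$

System (7) is satisfied if

$$
2\dot\rho=-\alpha v\rho,\qquad2\dot\varphi=\beta v,\qquad2\dot v=\alpha(1+v^2)-\Gamma_ev .
$$

Fix $\beta>0$ so small that the fields with $\alpha=0$ have norm at most $1/2$. Give the step the duration $\tau_1=\tau/|G|^2$, and let $\varphi_0$ be the actual initial angle. Choose

$$
\varphi=\varphi_0+\vartheta\Big[3\Big(\frac t{\tau_1}\Big)^2-2\Big(\frac t{\tau_1}\Big)^3\Big],\qquad v=\frac{2\dot\varphi}\beta,\qquad\alpha=\frac{2\dot v+\Gamma_ev}{1+v^2}.
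$$

Then $v$ vanishes at both ends, $|v|\le C\vartheta/\tau$ and $|\alpha|\le C/\tau$. The fields are admissible for $\tau\ge C$.

The norm of the three amplitudes cannot grow, so $\rho$ never exceeds its initial value $\rho_0$. The step therefore loses

$$
\Gamma_e\int\rho^2v^2dt\le C\rho_0^2\vartheta^2/\tau .
$$

It performs the ideal rotation and multiplies the radius by $1-O(1/\tau)$. By induction over the steps, the actual state stays within $C/\tau$ of the ideal one. This gives the bounds on $|\tilde b-b|$ and on the populations. It also gives $\rho_0\vartheta\le2\sqrt\epsilon+C/\tau$ in every step, and summing the losses completes the proof. ∎
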